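# Three base distributions enable one-call distillation of Meta Flow Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distilling a Meta Flow Map (MFM) is cheap when the noise is Gaussian, because one call to a pretrained flow matching model returns the conditional drift that the student must learn. We determine which other base distributions allow this. Up to affine maps there are **exactly three** in every dimension: the Gaussian, the product of one-sided exponentials, and the uniform distribution on a simplex. For noise with i.i.d. coordinates, the cost then jumps from one call to **exponentially many**, even if the teacher is exponentially accurate and only constant error per coordinate is required. Dropping the conditional drift and asking for any posterior sampler moves the boundary to a classical one. Exponentially many calls are needed unless the noise is **self-decomposable**, and polynomially many suffice for smooth self-decomposable noise.

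## 1 Introduction

Reward alignment of a transport-based generative model relies on the posterior $p_{1|t}(\cdot|x)$, the law of clean data given a noisy state. Meta Flow Maps (Potaptchik et al., 2026) sample it in one step by learning the solution operator of an auxiliary ODE with conditional drift $\bar b_s(\bar x;t,x)$.

The framework allows any base distribution $p_0$, and so does its objective for training from data. Its best reported ImageNet model, however, is distilled from a pretrained drift $b_t$, and distillation assumes that $p_0$ is Gaussian. The assumption enters through GLASS flows (Holderrieth et al., 2025), which merge two Gaussian observations into one and so express $\bar b_s$ through a single evaluation of the teacher. For other bases, Potaptchik et al. remark that $\bar b_s$ is generally out of reach without retraining.

We ask for which base distributions a flow matching model gives access to its own MFM. The Gaussian turns out not to be the only one, and the others can be listed.

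> **Core Contributions:**
> - We give **two non-Gaussian one-call formulas** for $\bar b_s$ and prove that **no others exist**, assuming only that $p_0$ has a density bounded below on some ball (Proposition 3.1, Theorem 3.2).
> - For i.i.d. noise that is neither Gaussian nor exponential, we prove that approximating $\bar b_s$ takes **$e^{\Omega(d)}$ adaptive teacher calls** (Theorem 4.1).
> - We show that **self-decomposability** decides whether any stochastic flow map can be extracted efficiently from the teacher. It is necessary, and for smooth noise it is sufficient (Theorem 4.2).

All proofs are in Appendix A.

## 2 Conditional Measure Transport

**Interpolants.** Let $I_0,\bar I_0\sim p_0$ and $I_1\sim p_1$ be independent in $\mathbb R^d$, and set
$$I_t=\alpha_tI_0+\beta_tI_1,\qquad \bar I_s=\alpha_s\bar I_0+\beta_sI_1 .$$
The coefficients are continuous, with $\alpha_0=\beta_1=1$ and $\alpha_1=\beta_0=0$. On $(0,1)$ they are positive and $C^1$, and the *noise level* $\rho_t=\alpha_t/\beta_t$ has negative derivative. Dividing by $\beta_t$ turns $I_t$ into the observation $Y_\rho=I_1+\rho I_0$ at $\rho=\rho_t$. We write $P_\rho$ for its density.

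**Drifts as denoisers.** The likelihood of an observation $y$, and the posterior mean under a likelihood $g$, are
$$\ell_{\rho,y}(z)=\rho^{-d}p_0\Big(\frac{y-z}{\rho}\Big),\qquad D(g)=\frac{\int z\,g(z)\,p_1(dz)}{\int g(z)\,p_1(dz)} .$$
Put $\ell=\ell_{\rho_t,x/\beta_t}$, $\bar\ell=\ell_{\rho_s,\bar x/\beta_s}$ and $w_t=-\beta_t\dot\rho_t/\rho_t>0$. The flow matching drift and the MFM's conditional drift are
$$b_t(x)=\frac{\dot\alpha_t}{\alpha_t}x+w_tD(\ell),\qquad \bar b_s(\bar x;t,x)=\frac{\dot\alpha_s}{\alpha_s}\bar x+w_sD(\ell\bar\ell). \tag{1}$$
The teacher denoises one observation, whereas the student must denoise two.

**Teachers.** By (1), a pretrained drift is equivalent to a map $\hat D(\rho,y)$ approximating $D(\ell_{\rho,y})$. We call it *$\varepsilon$-accurate* if
$$\mathbb E\big|\hat D(\rho,Y_\rho)-D(\ell_{\rho,Y_\rho})\big|^2\le\varepsilon^2\qquad\text{for every }\rho>0 .$$
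An *algorithm* knows $p_0$ and may call $\hat D$ at arbitrary, adaptively chosen points. Randomness and all other computation are free.

## 3 One-Call Distillation

> **Definition (One-call distillable).** A density $p_0$ is one-call distillable if the following holds for almost every $(\rho,y,\bar\rho,\bar y)$ such that $\ell_{\rho,y}\ell_{\bar\rho,\bar y}$ is not a.e. zero. There are a query $(\rho_*,y_*)$ and a map $\Gamma:\mathbb R^d\to\mathbb R^d$, both independent of $p_1$, with
> $$D(\ell_{\rho,y}\ell_{\bar\rho,\bar y})=\Gamma\big(D(\ell_{\rho_*,y_*})\big)$$
> for every positive data density $p_1(z)=O(e^{-|z|^2})$.

The query and $\Gamma$ may depend on the two observations in any way.

### 3.1 Three Reparametrisations

Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum.

| Base $p_0$ | $y_*$ | $\rho_*$ |
|---|---|---|
| $\mathcal N(0,I)$ (GLASS) | $\rho_*^2(y/\rho^2+\bar y/\bar\rho^2)$ | $(\rho^{-2}+\bar\rho^{-2})^{-1/2}$ |
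| $\mathrm{Exp}(1)^{\otimes d}$ | $y\wedge\bar y$ | $(\rho^{-1}+\bar\rho^{-1})^{-1}$ |
| Uniform on $\{u\ge0,\ \mathbf 1^\top u\le1\}$ | $y\wedge\bar y$ | $\mathbf 1^\top y_*-\max(\mathbf 1^\top y-\rho,\ \mathbf 1^\top\bar y-\bar\rho)$ |

For an invertible affine image $u\mapsto Au+a$ of one of these laws, apply the table to $A^{-1}(y-\rho a)$ and $A^{-1}(\bar y-\bar\rho a)$, and query at $Ay_*+\rho_*a$.

> **Proposition 3.1 (One-Call Formulas).** For these bases, $D(\ell\bar\ell)=D(\ell_{\rho_*,y_*})$ whenever the left side is defined. If the observations come from the interpolants, then given $\rho_*$ the query point has law $P_{\rho_*}$. Hence one call to an $\varepsilon$-accurate teacher gives $\bar b_s(\bar I_s;t,I_t)$ with mean squared error at most $w_s^2\varepsilon^2$.

The teacher-distillation objectives of Potaptchik et al. can therefore be used with the two new bases. So can their gradient-free steering estimator, because the flow matching drift of the tilted law $\propto p_1e^r$ is $b_t$ in (1) with $D(\ell e^r)$ in place of $D(\ell)$.

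### 3.2 Classification

> **Theorem 3.2 (Classification).** Let $p_0$ be a density on $\mathbb R^d$ that is bounded below by a positive constant on some ball. Then $p_0$ is one-call distillable if and only if it is an invertible affine image of one of the three laws in the table.

No smoothness, symmetry, log-concavity or moment condition is assumed. The proof shows that a one-call formula forces the likelihoods to be closed under multiplication, and then solves that functional equation.

## 4 Distillation in High Dimension

Theorem 3.2 leaves room for approximate methods that use many calls. We now allow these, for noise with independent coordinates.

**Assumption.** In this section $p_0=q^{\otimes d}$. The fixed density $q$ on $\mathbb R$ is bounded, has finite variance, and is bounded below by a positive constant on some interval. "Exponential" includes shifts, rescalings and reflections.

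### 4.1 The Conditional Drift

> **Theorem 4.1 (One Call or Exponentially Many).** Suppose $q$ is neither Gaussian nor exponential. There are $c,L>0$ and a compact $T\subset(0,1)^2$ such that the following holds for all large $d$. Consider any algorithm that receives $(s,\bar I_s,t,I_t)$, makes at most $e^{cd}$ calls and outputs $\hat v$. There are a data law on $[-L,L]^d$ and an $e^{-cd}$-accurate teacher for which
> $$\int_T\mathbb E\big|\hat v-\bar b_s(\bar I_s;t,I_t)\big|^2\,ds\,dt\ \ge\ cd .$$

The left side is at most the diagonal distillation loss of an MFM, and a student trained with $e^{cd}$ teacher calls is one such algorithm. For Gaussian or exponential noise, one call makes the same integral $O(e^{-2cd})$, whatever the data. Uniform $q$ is on the hard side: an interval is a simplex, but a square is not.

### 4.2 Arbitrary Stochastic Flow Maps

A posterior sampler need not follow $\bar b_s$. We therefore ask when the teacher can produce a posterior sample by any means.

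> **Definition (Self-decomposable).** The law of $\xi\sim q$ is self-decomposable if for every $\gamma\in(0,1)$ there is a variable $W$, independent of $\xi$, with $\gamma\xi+W\sim q$.

Fix $t\in(0,1)$. For an algorithm with input $I_t$ and output law $\hat p(\cdot|I_t)$, put
$$\mathrm{Err}=\mathbb E\,W_2^2\big(\hat p(\cdot|I_t),\,p_{1|t}(\cdot|I_t)\big).$$

> **Theorem 4.2 (Posterior Sampling).**
>
> **(a)** Suppose $q$ is not self-decomposable. There are $c,L>0$ such that, for all large $d$, every algorithm with at most $e^{cd}$ calls has $\mathrm{Err}\ge cd$ for some data law on $[-L,L]^d$ and some $e^{-cd}$-accurate teacher.
>
> **(b)** Suppose $q$ is self-decomposable and $\log q\in C^2(\mathbb R)$ has bounded first and second derivatives. For $L\ge1$ and $\delta\in(0,1)$, an algorithm with $\mathrm{poly}(d,L,1/\delta)$ calls has $\mathrm{Err}\le\delta$ for every data law on $[-L,L]^d$ and every $1/\mathrm{poly}(d,L,1/\delta)$-accurate teacher. The polynomials depend only on $q$ and $\rho_t$.

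**Examples.** Nondegenerate self-decomposable laws have unbounded support (Sato, 1999) and are unimodal (Yamazato, 1978). Part (a) thus covers all bounded and all multimodal noise satisfying the assumption. The logistic law and Student's $t$ with more than two degrees of freedom are self-decomposable (Steutel and van Harn, 2004) and satisfy (b). For them, a posterior sample costs polynomially many calls while the MFM's drift costs exponentially many.

## 5 Related Work

**Stochastic flow maps.** The Gaussian row of our table is due to Holderrieth et al. (2025). It underlies distillation in MFMs, in Diamond Maps (Holderrieth et al., 2026), and in the discrete and multimodal MFMs of Unneberg et al. (2026), which also start from Gaussian noise. Zhou et al. (2026) study efficient sampling for flow matching with non-Gaussian sources. Our question concerns the conditional objects that such a model makes available.

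**Sufficient statistics.** That sample extremes are sufficient in exponential and uniform location models is textbook material. Rigidity of sufficiency on the line goes back to Dynkin (1951) and Ferguson (1962), and Mattner (2000) treats location-scale models with locally integrable log-density. Rogers and Shephard (1957) characterise simplices among convex bodies by their intersections with translates. We use their theorem, and Yudin's theorem on lattice cones, after deriving the convexity that both require. We are not aware of an earlier multivariate classification that allows unknown support.

**Query lower bounds.** For Gaussian noise, Xun and Price (2026) prove that sampling needs $\tilde\Omega(\sqrt d)$ score calls, and Kou and Wang (2026) prove lower bounds on parallel rounds. From Xun and Price we take the idea of hiding a random codebook behind an oracle that answers with its ensemble average. The accuracy estimate is a soft-covering argument (Han and Verdú, 1993), and the exponential gap in Theorem 4.1 is an instance of mismatched decoding (Merhav et al., 1994). Gupta et al. (2024) prove cryptographic hardness of posterior sampling under external measurements. Our bounds are unconditional and concern the model's own noise.

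**Density estimation.** Theorem 4.2(b) uses sampling-importance-resampling with weights estimated by ratios of forward and backward kernels. Such ratios appear in annealed importance sampling (Neal, 2001) and in the Radon–Nikodym estimator of He et al. (2025).

## 6 Conclusion

One-call distillation of MFMs is possible for exactly three families of noise. Among i.i.d. bases, all but the Gaussian and the exponential need exponentially many calls. Posterior sampling has a different boundary, given by self-decomposability.

The lower bounds are worst-case statements about black-box access to a slightly inexact teacher. They do not rule out training on structured data, and they do not cover dependent noise such as a spherical Student law. Theorem 4.2(b) leaves out non-smooth self-decomposable laws such as the Laplace. We have not tested the two new bases empirically.

## Appendix A: Proofs

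### A.1 One-Call Formulas

*Proof of Proposition 3.1.* Up to constants, $\ell_{\rho,y}(z)$ is respectively
$$e^{-|y-z|^2/2\rho^2},\qquad e^{\mathbf 1^\top z/\rho}\,1\{z\le y\},\qquad 1\{z\le y,\ \mathbf 1^\top z\ge\mathbf 1^\top y-\rho\}.$$
Multiplying gives $\ell\bar\ell\propto\ell_{\rho_*,y_*}$ in each case. Affine images follow by a change of variables.

Let $Y,\bar Y$ be the two observations and $\Delta=Y-\bar Y$, which is independent of $I_1$. Both $\rho_*$ and $Y_*-Y$ are functions of $\Delta$. Given $(I_1,\Delta)$, the density of $Y-I_1$ at $u$ is proportional to
$$p_0(u/\rho)\,p_0\big((u-\Delta)/\bar\rho\big)\ \propto\ p_0\big((u+Y_*-Y)/\rho_*\big).$$
So $(Y_*-I_1)/\rho_*\sim p_0$ independently of $(I_1,\Delta)$. The error bound follows from (1). ∎

### A.2 From One Call to Closure under Products

Here and in A.3, functions are identified when they agree a.e. Put $f(z)=p_0(-z)$ and
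$$\mathcal F(f)=\{c\,f((\cdot-b)/\lambda):\ c\ge0,\ \lambda>0,\ b\in\mathbb R^d\}.$$
This is the set of multiples of likelihoods. We abbreviate it to $\mathcal F$.

**Lemma A.1.** *Let $g\ge0$ be integrable and nonzero. If $c_ng((\cdot-b_n)/\lambda_n)$ has a nonzero $L^1$ limit, then a subsequence of the parameters converges to some $(c,b,\lambda)$ with $c,\lambda>0$, and the limit is $cg((\cdot-b)/\lambda)$. In particular, $\mathcal F(g)$ is closed in $L^1$.*

*Proof.* An $L^1$-convergent sequence is tight and uniformly integrable. Uniform integrability excludes $\lambda_n\to0$ along any subsequence. Tightness excludes $\lambda_n\to\infty$, and then $|b_n|\to\infty$. The total mass determines $c_n$, and translations and dilations act continuously on $L^1$. ∎

**Lemma A.2.** *If $p_0$ is one-call distillable, then $\ell\bar\ell\in\mathcal F$ for almost all parameters. The latter property implies that $\mathcal F$ is closed under multiplication.*

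*Proof.* By Fubini, $g=\ell\bar\ell$ is integrable for almost all parameters. Suppose $g\ne0$ and $D(g)=\Gamma(D(\ell_*))$. Fix an admissible $p_1$. Let $a=D(\ell_*)$, and let $b$ be the first coordinate of $D(g)$.

Take a bounded $\psi$ with $\int\psi\,(z-a)\ell_*\,p_1=0$. For small $\tau$, reweighting $p_1$ by $1+\tau\psi$ keeps it admissible and leaves $D(\ell_*)$ unchanged. It therefore leaves $D(g)$ unchanged, so $\int\psi\,(z^{(1)}-b)g\,p_1=0$. A linear functional that vanishes on the common kernel of $d$ others is a linear combination of them. Hence
$$(z^{(1)}-b)\,g=A\,\ell_*\qquad\text{for an affine function }A .$$

Reweighting $p_1$ by $1+1\{z^{(1)}>b\}$ gives a second such identity, with $b'>b$. Subtracting shows that $g=A'\ell_*$ with $A'$ affine. Then $(z^{(1)}-b)A'=A$ on a set of positive measure, so $A'$ is constant and $g\in\mathcal F$.

For the second claim, $\sqrt{\ell}$ depends continuously on its parameters in $L^2$, so $\sqrt{\ell\bar\ell}$ does so in $L^1$. It is nonzero on a nonempty open set of parameters. Thus some nonzero member of $\mathcal F(\sqrt f)$ is integrable, and so is $\sqrt f$. Lemma A.1 for $\sqrt f$ extends the membership from a dense set of parameters to all of them. ∎

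### A.3 Classification

We use two classical results.

- **Rogers–Shephard (1957).** Let $K$ be a convex body. If $K\cap(K+a)$ is a positive homothet of $K$ whenever it has nonempty interior, then $K$ is a simplex.
- **Yudin** (see Aliprantis and Tourky, 2007). Let $S$ be a closed, pointed convex cone in a finite-dimensional space. If any two translates of $S$ intersect in a translate of $S$, then $S$ is the nonnegative orthant of some basis.

*Proof of Theorem 3.2.* Proposition 3.1 gives one direction. For the other, Lemma A.2 lets us assume that $\mathcal F$ is closed under multiplication.

In particular, $f^2=cf((\cdot-b)/\lambda)$. Replacing $f$ by $f/c$ makes $c=1$, and iterating gives $\int f^{2^n}=\lambda^{nd}\int f$. If $f>1$ on a set of positive measure, the left side would grow doubly exponentially. So $f\le1$ and $\lambda\le1$, and $\lambda=1$ forces $f^2=f$.

Let $\phi=-\log f\in[0,\infty]$, and let $\Omega$ be the open set of points near which $\phi$ is integrable. By hypothesis, $\Omega\neq\emptyset$.

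**Case 1: $\lambda=1$.** Now $f=1_K$ with $|K|<\infty$, and $\Omega$ is the largest open set contained in $K$ up to a null set. Consider the closed sets $K_r=\{z:B(z,r)\subseteq\Omega\}$, where $B(z,r)$ is the open ball.

Let $a_1,a_2,\dots$ be i.i.d. uniform on $B(0,r)$. For fixed $z$, almost surely $z\in\bigcap_i(K+a_i)$ if and only if $z\in K_r$. By Fubini and dominated convergence, $1_{K_r}$ is an $L^1$ limit of members of $\mathcal F$. So $K_r$ is null or equals $\lambda_rK+b_r$ a.e.

Let $R=\sup\{r:K_r\ne\emptyset\}\in(0,\infty)$. For $r<R$, the set $K_r$ contains a ball and is not null. The closed set $K_R=\bigcap_{r<R}K_r$ contains no ball, by the definition of $R$. It therefore cannot equal a homothet of $K$ a.e., and it is null. Hence $\lambda_r\to0$ as $r\uparrow R$.

The complement of $K_r$ is a union of open balls of radius $r$. Rescaling along a sequence $r\uparrow R$, almost every $z\notin K$ lies in arbitrarily large balls that meet $K$ in a null set. Each contains a ball of half the radius with $z$ on its boundary. Along a subsequence, these eventually contain every compact subset of an open half-space whose boundary passes through $z$. That half-space meets $K$ in a null set.

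So almost every $z\notin K$ lies outside the interior of $\bar K$, the closed convex hull of the support of $1_K\,dz$. Thus $K=\bar K$ a.e. Having finite volume and nonempty interior, $\bar K$ is a convex body. Convex bodies that agree a.e. are equal, so $\bar K$ is a simplex by Rogers–Shephard.

**Case 2: $\lambda<1$.** Move the origin to the fixed point of $z\mapsto(z-b)/\lambda$. Then
$$\phi(\lambda z)=\phi(z)/2,\qquad \lambda\Omega=\Omega. \tag{2}$$

*Midpoint identity.* For $a\in\mathbb R^d$, write $f(z+a)f(z-a)=Cf((z-b)/\kappa)$, now with $b=b(a)$. Substitute $z/\epsilon$ for $z$, where $\epsilon=\lambda^n$, and take $2^n$-th roots. By (2),
$$f(z+\epsilon a)f(z-\epsilon a)=C^{2^{-n}}f\big((z-\epsilon b)/\kappa\big).$$
As $n\to\infty$, the integral of the left side tends to $\int f^2=\lambda^d\int f$. So $C>0$ and $\kappa=\lambda$. Therefore
$$\tfrac12\phi(z+\epsilon a)+\tfrac12\phi(z-\epsilon a)=\phi(z-\epsilon b)+\mathrm{const},\qquad \epsilon=1,\lambda,\lambda^2,\dots \tag{3}$$

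*Shape of the domain.* Since $\phi\ge0$, (3) gives $(\Omega+a)\cap(\Omega-a)=\Omega+b$. Hence any two translates of $\Omega$ intersect in a translate.

Let $S=\{v:\Omega+v\subseteq\Omega\}$. It is closed because $\Omega$ is open. It is also closed under addition and satisfies $\lambda S=S$, so it is a convex cone. As $v\in S+a$ means $\Omega+v\subseteq\Omega+a$, translates of $S$ obey the same intersection rule as those of $\Omega$.

Yudin's theorem, applied modulo the subspace $S\cap(-S)$, gives linear coordinates in which
$$S=[0,\infty)^k\times\mathbb R^{d-k},\qquad(\Omega+a)\cap(\Omega+a')=\Omega+(a\vee a').$$
Taking $a=-u$ and $a'=-u'$ shows that $u,u'\in\Omega$ implies $u\wedge u'\in\Omega$. An open, upward closed set with this property is a product of intervals $(m_i,\infty)$. By (2), each $m_i$ is $0$ or $-\infty$. So $\Omega=(0,\infty)^k\times\mathbb R^{d-k}$.

*Smoothness.* Let $\chi$ be a smooth density that is positive exactly on $(-1,1)^d$, and let $a_i\sim\chi$ be i.i.d. By (3) and induction,
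$$g_n=\exp\Big(-2^{-n}\sum_{i\le2^n}\phi(\cdot-a_i)\Big)$$
is a multiple of a translate of $f$. By the strong law and Fubini, almost surely $g_n\to e^{-\phi*\chi}$ a.e. Moreover $g_n\le2^{-n}\sum_if(\cdot-a_i)$. These majorants converge a.e. to $f*\chi$ and have the same integral as it, so $g_n$ converges in $L^1$.

The function $\phi*\chi$ is finite and smooth on $(1,\infty)^k\times\mathbb R^{d-k}$ and infinite outside the closure of that set. By Lemma A.1, it is a translate of $\phi$ plus a constant. We may therefore take $\phi$ smooth on $\Omega$ and infinite elsewhere.

*Completing the classification.* Differentiate (3) in $z\in\Omega$ and expand in $\epsilon=\lambda^n\to0$. The first order gives $\partial_b\nabla\phi=0$ on $\Omega$. The second order gives $\partial_a^2\nabla\phi=\partial_b^2\nabla\phi=0$. As $a$ is arbitrary, $\phi$ is a polynomial of degree at most two on $\Omega$. By (2), it is a linear form or a quadratic form.

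If it is linear, integrability forces $k=d$ and positive coefficients. This is the exponential family.

Suppose instead that $\phi=z^\top Qz$ with $Q$ symmetric. If $k\ge1$, take $a=e_1$. Then $b\in S\setminus\{0\}$ and $Qb=0$. So $f$ is a positive constant along each ray $z+\mathbb R_+b\subseteq\Omega$, contradicting integrability. Hence $k=0$, the matrix $Q$ is positive definite, and $f$ is Gaussian. ∎

### A.4 A Screened Teacher

Let $\xi\sim q$, $B=\sup q$, $\sigma^2=\mathbb E\xi^2$ and $J=\int_0^\infty\mathbb P(|\xi|\ge u)^{2/3}du<\infty$. For a density $p$ on $\mathbb R$ with second moment $a^2$, and any real random variable $N$,
$$\int p^{2/3}\le(2\pi a)^{1/3}, \tag{4}$$
$$\frac1{2L}\int\mathbb P(|y-N|\le L)^{2/3}dy\le1+\frac1L\int_0^\infty\mathbb P(|N|\ge u)^{2/3}du. \tag{5}$$
The first is Hölder's inequality with weight $1+y^2/a^2$. The second follows by splitting at $|y|=L$. We also use that a ball of radius $\kappa\sqrt d$ has volume at most $(\kappa\sqrt{2\pi e})^d$.

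**Construction.** Fix $h\in\mathbb R$ and $\zeta>0$. Let $\mathsf u$ be the uniform law on $\mathcal C=[-L,L]^d$, and set
$$\eta=e^{hd},\qquad M=\lceil(2L)^d\eta e^{3\zeta d}\rceil,\qquad \nu=M/(2L)^d .$$
For large $L$ we have $\nu\le2\eta e^{3\zeta d}$. Draw $z_1,\dots,z_M$ i.i.d. from $\mathsf u$, and let $p_1$ be uniform on these points. For a query with likelihood $\ell$, the true denoiser is the barycentre of $\mu_\ell=\frac1M\sum_j\ell(z_j)\delta_{z_j}$. The *screened answer* $D^\circ$ is the barycentre of
$$\mu^\circ_\ell=\frac1M\sum_{j:\ \ell(z_j)>\eta}\ell(z_j)\delta_{z_j}+\ell\,1\{\ell\le\eta\}\,\mathsf u ,$$
or $0$ if this measure vanishes.

Say that the query *sees* $z$ if $\ell(z)>\eta$. It sees a set of volume at most $1/\eta$. The *run without $z_j$* is the run of the algorithm on screened answers with the $j$-th term deleted. The screened run and the run without $z_j$ make the same queries up to and including the first that sees $z_j$. If none does, their outputs agree.

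**Lemma A.3.** *Let $0<c\le\zeta/8$, and let $L$ be large in terms of $q,h,\zeta$. For each realisation of the points there is an $e^{-cd}$-accurate teacher, with the following property. Suppose an algorithm makes at most $e^{cd}$ calls, and the pair (input, $z_1$) is independent of $z_2,\dots,z_M$. Then it receives only screened answers with probability $1-o(1)$, uniformly over algorithms.*

*Proof.* Let $\mathcal E(\rho)$ be the mean squared error of $D^\circ$ at level $\rho$. The teacher answers $D^\circ$ at levels where $\mathcal E(\rho)\le e^{-2cd}$, and exactly at all others. It is accurate by construction. We show that the exact levels are not found.

Put $R=L\sqrt d$ and $\Xi_y=\mu_\ell-\mu^\circ_\ell$ for $\ell=\ell_{\rho,y}$. Both barycentres lie in $\mathcal C$, and $P_\rho(y)(D-D^\circ)=\int(z-D^\circ)\,d\Xi_y$. Hence
$$\mathcal E(\rho)\le2R\,\Psi(\rho),\qquad\Psi(\rho)=\int\Big(\Big|\int z\,d\Xi_y\Big|+R\,\big|\Xi_y(\mathcal C)\big|\Big)dy .$$

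**Fixed levels.** Let $p(y)=\int\ell_{\rho,y}\,d\mathsf u$, a product density, and $m=\min\{\eta,(B/\rho)^d\}$. Each term in the integrand is the norm of a centred mean of $M$ i.i.d. variables, with norms at most $R\,\ell(z_j)1\{\ell(z_j)\le\eta\}\le Rm$. Its expectation is at most $R\sqrt{mp(y)/M}$, and also at most $2Rp(y)$. Using the second bound on $\mathcal B=\{p<me^{\zeta d}/M\}$ and the first elsewhere,
$$\mathbb E\Psi(\rho)\le2R\Big(e^{-\zeta d/2}+2\int_{\mathcal B}p\Big),\qquad\int_{\mathcal B}p\le\Big(\frac{me^{\zeta d}}M\Big)^{1/3}\int p^{2/3}.$$

For $\rho\le\sqrt L$, (5) bounds the last expression by $[e^{-2\zeta/3}(1+J/\sqrt L)]^d$. For $\rho>\sqrt L$, (4) bounds it by $[\pi Be^{-h}(L^{-1/2}+\sigma/L)]^{d/3}$. For large $L$, both are at most $e^{-\zeta d/2}$. Thus $\mathbb E\Psi(\rho)\le6Re^{-\zeta d/2}$ for every fixed $\rho$.

**Adaptive levels.** Consider the $i$-th query of the screened run, at level $\rho^{(i)}$. Let $V$ be the region seen by earlier queries, so that $\mathsf u(V)\le v:=e^{cd}/(\eta(2L)^d)$. Record the input, the algorithm's coins, $z_1$, and the labels and positions of the points in $V$. This record determines $\rho^{(i)}$. By induction on $i$, the unrecorded points are conditionally i.i.d. uniform on $\mathcal C\setminus V$. Comparison with the run without $z_j$ shows that each $j\ge2$ is recorded with probability at most $v$.

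Now resample the recorded points from $\mathsf u$. Independently move each other point, with probability $\mathsf u(V)$, to a uniform position in $V\cap\mathcal C$. Given the record, the new points are i.i.d. from $\mathsf u$, so the fixed-level bound applies to them.

The expected fraction of points changed is at most $1/M+2v\le e^{-\zeta d/2}$ for large $L$. Each change alters $\Psi$ by at most $4R/M$. Hence $\mathbb E\,\mathcal E(\rho^{(i)})\le20R^2e^{-\zeta d/2}$. By Markov's inequality and a union bound, an exact level is queried with probability at most $20R^2e^{(3c-\zeta/2)d}\to0$. ∎

When averaging over the points below, we take $I_1=z_1$ by symmetry. All $o(1)$ terms are uniform over algorithms.

### A.5 Lower Bound for the Conditional Drift

*Proof of Theorem 4.1.* Fix $(s,t)$. Let $Y,\bar Y$ be the observations, $\Delta=Y-\bar Y$, and $g=\ell\bar\ell/\int\ell\bar\ell$. The denominator is the density of $\Delta$ evaluated at $\Delta$, so it is almost surely positive and finite. The density $g$ is a product over coordinates.

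**Mismatch.** In dimension two, let $A=\sup_{\ell_*}\int\sqrt{g\ell_*}\le1$, with the supremum over all likelihoods. It depends only on $(s,t,\Delta)$. By Lemma A.1, $A=1$ only if $g\in\mathcal F$.

Suppose $\mathbb EA=1$ for almost every $(s,t)$. Then Lemma A.2 and A.3 place $q\otimes q$ in one of the three families. Its support is a product set, so it is not a triangle. If $q\otimes q$ is Gaussian, so is $q$. If it is in the exponential family, then $q$ is log-affine on a half-line and zero elsewhere. Both possibilities are excluded by hypothesis.

So there are $a>0$ and a set of $(s,t)$ of positive measure on which $\mathbb EA\le e^{-4a}$. Pair up the coordinates of $\mathbb R^d$ and apply Markov's inequality to the product of the $\lfloor d/2\rfloor$ independent copies of $A$. On this set, with probability $1-o(1)$,
$$\int\sqrt{g\ell_*}\le e^{-ad}\quad\text{for every query }\ell_* . \tag{6}$$

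**Parameters.** Put $\zeta=a/9$. The variable $\log g(z_1)$ depends only on the two noises and is a sum of $d$ i.i.d. terms. These are integrable by (4), because $q$ and the density of a coordinate of $\Delta$ are bounded and have finite variance.

By pigeonhole and inner regularity, the set above has a compact subset $T$ of positive measure on which the mean of one term lies in $[h+5\zeta,h+6\zeta]$, for a single $h$. Use this $h$ in A.4. For $(s,t)\in T$, with probability $1-o(1)$,
$$\eta e^{4\zeta d}\le g(z_1)\le\eta e^{7\zeta d}. \tag{7}$$

**Boundary of the cube.** In one coordinate, given $\Delta$, let $N$ have the conditional law of the noise $Y-z_1$. The mass that $g$ gives to $[-L,L]$ is $\mathbb P(|y-N|\le L)$ at $y=Y$. The same function divided by $2L$ is the conditional density of $Y$. By (5), Jensen's inequality and independence of coordinates,
$$\mathbb E\Big(\int_{\mathcal C}g\Big)^{-1/3}\le(1+J\rho_t/L)^d .$$
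Take $L$ large, uniformly over $T$. Then with probability $1-o(1)$,
$$\int_{\mathcal C}g\ge e^{-\zeta d}. \tag{8}$$

**Two observations identify $z_1$.** We have $\mathbb E\sum_{j\ge2}g(z_j)\le\nu\le2\eta e^{3\zeta d}$. By (7) and Markov's inequality, the other points have total posterior weight at most $e^{-\zeta d/2}$ with probability $1-o(1)$. In that case $|D(g)-z_1|\le1$ for large $d$.

**No query sees $z_1$.** Condition on the observations, the coins and $z_2,\dots,z_M$, and suppose (6) and (8) hold. This fixes the run without $z_1$, while $z_1$ has density at most $e^{\zeta d}g$. Where $\ell_*>\eta$ and $g\le\eta e^{7\zeta d}$, we have $g\le e^{7\zeta d/2}\sqrt{g\ell_*}$. So the probability that (7) holds and a given query sees $z_1$ is at most
$$e^{9\zeta d/2}e^{-ad}=e^{-ad/2}.$$
The sum over $e^{cd}$ queries is $o(1)$.

**Completing the bound.** Use (1) to convert $\hat v$ into an estimate $\hat z$ of $D(g)$. By Lemma A.3 and the last step, with probability $1-o(1)$ it equals the estimate from the run without $z_1$. Under the same conditioning, the probability that (7) holds and $z_1$ is within $\kappa\sqrt d$ of that estimate is at most $\eta e^{8\zeta d}(\kappa\sqrt{2\pi e})^d$. This is $o(1)$ for a small constant $\kappa$.

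Hence, for each $(s,t)\in T$, we have $|\hat v-\bar b_s|\ge w_s(\kappa\sqrt d-1)$ with probability $1-o(1)$. The factor $w_s$ is bounded below on $T$. By dominated convergence, the loss on $T$ averaged over the points is at least a positive constant times $d$. Some realisation has at least the average loss. Decreasing $c$ if necessary finishes the proof. ∎

### A.6 Lower Bound for Posterior Sampling

*Proof of Theorem 4.2(a).* Write $\rho=\rho_t$, and let $F$ be the distribution function of $q$. Choose $\gamma_0\in(0,1)$ at which self-decomposability fails. There is $\delta>0$ such that
$$\sup_u|\mathbb P(\gamma\xi+W\le u)-F(u)|>2\delta \tag{9}$$
whenever $|\log(\gamma/\gamma_0)|\le\delta$ and $W$ is independent of $\xi$. Otherwise $\gamma_n\xi+W_n$ would converge in law to $q$ with $\gamma_n\to\gamma_0$. The $W_n$ would be tight, and a limit point would give a decomposition at $\gamma_0$.

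Set $h=\mathbb E\log q(\xi)-\log(\gamma_0\rho)$. Given the observation $Y$, let $G$ be the set of $z$ for which the coordinates of $(Y-z)/\rho$ have empirical distribution function uniformly within $\delta$ of $F$. By Glivenko–Cantelli, $z_1\in G$ with probability $1-o(1)$.

**A query sees little of $G$.** Let $\ell_*=\ell_{\gamma\rho,y_*}$ with $\gamma>0$ arbitrary. The point $z=y_*-\gamma\rho Z$, with $Z\sim p_0$, has density $\ell_*$. Therefore
$$|G\cap\{\ell_*>\eta\}|\le\eta^{-1}\Big(e^{-\delta d/2}+\mathbb P\big(z\in G,\ \eta<\ell_*(z)\le\eta e^{\delta d/2}\big)\Big).$$

Suppose $|\log(\gamma/\gamma_0)|\le\delta$. Apply (9) with $W$ a uniformly chosen coordinate of $(Y-y_*)/\rho$. Hoeffding's inequality, at a point $u$ witnessing (9), gives $\mathbb P(z\in G)\le e^{-2\delta^2d}$.

Otherwise, use
$$\frac1d\log\frac{\ell_*(z)}\eta=-\log\frac\gamma{\gamma_0}+\frac1d\sum_i\big(\log q(Z_i)-\mathbb E\log q(\xi)\big).$$
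This lies in $[0,\delta/2]$ only if the average has size at least $\delta/2$. That event has exponentially small probability, since $\log q(\xi)$ has exponential moments near zero by (4) and $q\le B$.

So there is $a>0$, independent of $\zeta$ and $L$, such that $|G\cap\{\ell_*>\eta\}|\le e^{-ad}/\eta$ for all queries and all large $d$. Take $\zeta=a/4$ in A.4.

**Completing the bound.** Call $z_j$ *found* if it lies in $G$ and within $\kappa\sqrt d$ of the output of the screened run. In the run without $z_j$, a found point is either seen or within $\kappa\sqrt d$ of the output. It thus lies in a set, determined by that run, of volume at most
$$v_*=e^{(c-a)d}/\eta+(\kappa\sqrt{2\pi e})^d .$$
The expected number of found points with $j\ge2$ is at most $\nu v_*$, which is $o(1)$ for small $\kappa$.

Given $Y$, the point $z_1$ has density $\ell1_{\mathcal C}/\int_{\mathcal C}\ell$, where $\ell=\ell_{\rho,Y}$. With probability $1-o(1)$ we have $\ell(z_1)\le\eta$, because $\frac1d\log\ell(z_1)\to h+\log\gamma_0$. As in (8), also $\int_{\mathcal C}\ell\ge e^{-\zeta d}$ with probability $1-o(1)$. On these events the density is at most $\nu$, so $z_1$ is found with probability at most $\nu v_*+o(1)$.

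The set $G\cap\{z_1,\dots,z_M\}$ depends only on $Y$ and the points. On average it has posterior mass $1-o(1)$. By Lemma A.3, the output is farther than $\kappa\sqrt d$ from it with probability $1-o(1)$. Every coupling therefore has average cost at least $(1-o(1))\kappa^2d$, and some realisation of the points gives the claim. ∎

### A.7 Upper Bound for Posterior Sampling

Assume the hypotheses of Theorem 4.2(b). We first recover the marginal densities from the teacher.

**Lemma A.4.** *For $\rho>0$ and $\iota\in(0,1)$, there is a positive randomised estimator $\hat P_\rho(y)$ with $\int\mathbb E|\hat P_\rho(y)-P_\rho(y)|\,dy\le\iota$. Its number of calls and the inverse of the teacher accuracy it needs are polynomial in $d,L,1/\rho,1/\iota$.*

*Proof.* Let $\mathsf p_\theta$ be the density of $I_0+\theta I_1$, and let $m_\theta(u)=D(\ell_{1/\theta,u/\theta})$. By rescaling, it suffices to estimate $\mathsf p_\Theta$ for $\Theta=1/\rho$. Differentiating under the integral gives
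$$\partial_\theta\log\mathsf p+m\cdot\nabla\log\mathsf p=-\nabla\cdot m. \tag{10}$$
The first and second $(\theta,u)$-derivatives of $\log\mathsf p$ and $m$ are posterior cumulants of $I_1$ and of the first two derivatives of $\log p_0(u-\theta I_1)$. They are therefore uniformly bounded by $\mathrm{poly}(d,L)$. In this proof, $O(\cdot)$ hides polynomials in $d,L,\Theta$.

Let $\tau=\Theta/n$ be small, and let the index $k$ denote time $k\tau$. Define kernels and path densities
$$\mathsf F_k(u,\cdot)=\mathcal N(u+\tau m_k(u),\tau^2I),\qquad\mathsf B_k(u,\cdot)=\mathcal N(u-\tau m_k(u),\tau^2I),$$
$$\mathbb F=p_0(u_0)\prod_{k=1}^n\mathsf F_k(u_{k-1},u_k),\qquad\mathbb B=\mathsf p_n(u_n)\prod_{k=1}^n\mathsf B_k(u_k,u_{k-1}).$$
Hats denote the same objects built from the teacher. Given $u_n$, the estimator samples backwards with the $\hat{\mathsf B}_k$ and returns $p_0(u_0)\prod_k\hat{\mathsf F}_k/\hat{\mathsf B}_k$. It makes $2n$ calls, and its integrated error is exactly $\|\hat{\mathbb F}-\hat{\mathbb B}\|_1$.

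**Discretisation term.** Let $u'=u+\tau(m_k(u)+Z)$ with $Z$ standard normal. Then
$$\log\frac{\mathsf F_k(u,u')}{\mathsf B_k(u',u)}=Z\cdot\big(m_k(u)-m_k(u')\big)+\tfrac12|m_k(u)-m_k(u')|^2$$
has mean $-\tau\nabla\cdot m_k(u)+O(\tau^2)$. By (10), $\log\mathsf p_{k-1}(u)-\log\mathsf p_k(u')$ has mean $\tau\nabla\cdot m_k(u)+O(\tau^2)$. Summing over $k$ gives $\mathrm{KL}(\mathbb F\|\mathbb B)=O(\tau)$.

**Teacher term.** For small $\tau$, the map $u\mapsto u+\tau m_k(u)$ is a diffeomorphism with log-Jacobian $\tau\nabla\cdot m_k+O(\tau^2)$. By (10), it pushes $\mathsf p_{k-1}$ to a density at most $e^{O(\tau^2)}\mathsf p_k$. The derivative bounds also give
$$\mathbb E\,\frac{\mathsf p_k(u+\tau Z)}{\mathsf p_k(u)}\le\mathbb E\,e^{\tau Z\cdot\nabla\log\mathsf p_k(u)+O(\tau^2)|Z|^2}=e^{O(\tau^2)} .$$
So $\mathsf p_{k-1}\mathsf F_k\le e^{O(\tau^2)}\mathsf p_k$, and likewise $\mathsf p_k\mathsf B_k\le e^{O(\tau^2)}\mathsf p_{k-1}$. Also $\mathsf p_{k-1}\le e^{O(\tau)}\mathsf p_k$.

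Hence $u_{k-1}$ under $\mathbb F$ and $u_k$ under $\mathbb B$ both have density at most $2\mathsf p_k$. Replacing $m_k$ by $\hat m_k$ in a kernel costs $\frac12|\hat m_k-m_k|^2$ in KL. By the chain rule, $\mathrm{KL}(\mathbb F\|\hat{\mathbb F})$ and $\mathrm{KL}(\mathbb B\|\hat{\mathbb B})$ are at most $n\varepsilon^2$.

Pinsker's inequality now gives $\|\hat{\mathbb F}-\hat{\mathbb B}\|_1=O(\sqrt\tau+\varepsilon\sqrt n)$. Choose $n$, and then $\varepsilon$. ∎

*Proof of Theorem 4.2(b).* Let $\gamma=1-1/(2d^2)$, and let $W\in\mathbb R^d$ have i.i.d. coordinates from the decomposition at $\gamma$. Let $K$ be the least nonnegative integer with $(\gamma^K\rho_t)^2\sigma^2d\le\delta/4$. Using independent copies of $W$, define
$$Y^{(K)}=I_1+\gamma^K\rho_tI_0,\qquad Y^{(k)}=Y^{(k+1)}+\gamma^k\rho_tW^{(k)} .$$
Then $(I_1,Y^{(k)})$ has the law of $(I_1,Y_\rho)$ at $\rho=\gamma^k\rho_t$. We simulate this Markov chain from $Y^{(0)}=I_t/\beta_t$ to $Y^{(K)}$. Given $Y^{(k)}=y$, the next state is $y-\rho W$, with the law of $W$ reweighted by
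$$\Lambda=P_{\gamma\rho}(y-\rho W)/P_\rho(y),\qquad\mathbb E[\Lambda\mid y]=1 .$$

**Weights.** Let $y\sim P_\rho$ and $W$ be independent. The function $(a,b)\mapsto a^{7/6}b^{-1/6}$ is jointly convex. By Jensen's inequality and translation invariance, $\mathbb E\Lambda^{7/6}$ is at most its value for $p_1=\delta_0$, which is
$$\big(\mathbb E\Lambda_\circ^{1/6}\big)^d,\qquad\Lambda_\circ=\frac{q(\xi)}{\gamma\,q(\gamma\xi+W_1)} .$$

Below, $C$ depends only on $q$. Since $\gamma\xi+W_1\sim q$, we have $\mathbb E\Lambda_\circ^{1/3}\le(2B)^{1/3}\int q^{2/3}\le C$. The variable $W_1-(1-\gamma)\xi$ is centred with variance $2(1-\gamma)\operatorname{Var}\xi$, and $\log q$ is Lipschitz. So $\mathbb E(\log\Lambda_\circ)^2\le C/d^2$.

The inequality $e^x\le1+|x|e^x$ and Cauchy–Schwarz give $\mathbb E\Lambda_\circ^{1/6}\le1+C/d$. Hence $\mathbb E\Lambda^{7/6}\le C$.

**One step.** Draw $N$ independent proposals $y-\rho W$. Select one with probability proportional to its estimate $\hat P_{\gamma\rho}$ from Lemma A.4. Let $\Lambda_i$ and $\hat\Lambda_i$ be the true and estimated weights, both normalised by $P_\rho(y)$. For a test function with values $|\psi_i|\le1$ at the proposals,
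$$\Big|\frac{\sum_i\hat\Lambda_i\psi_i}{\sum_i\hat\Lambda_i}-\frac1N\sum_i\Lambda_i\psi_i\Big|\le\Big|1-\frac1N\sum_i\Lambda_i\Big|+\frac2N\sum_i|\hat\Lambda_i-\Lambda_i| .$$
Given $y$, the second sum on the left is unbiased for the true transition.

Average over $y\sim P_\rho$. The last term has mean at most $2\iota$ by Lemma A.4. Truncate the $\Lambda_i$ at $N^{3/4}$, using their variance below this level and $\mathbb E\Lambda^{7/6}\le C$ above it. This bounds the mean of the first term on the right by $CN^{-1/8}$. So each step has average total variation error at most $2\iota+CN^{-1/8}$ under the true chain.

**Completing the bound.** These errors add over the $K$ steps. Both $K$ and the inverse noise levels are polynomially bounded, so polynomial $N$ and $1/\iota$ make the total at most $\delta/(16L^2d)$.

Output the projection of the last state onto $\mathcal C$. Projection does not increase the distance to $I_1$, and $\mathcal C$ has squared diameter $4L^2d$. Therefore
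$$\mathrm{Err}\le2\cdot4L^2d\cdot\frac{\delta}{16L^2d}+2\,\mathbb E|Y^{(K)}-I_1|^2\le\delta .\qquad∎$$
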